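# An elementary proof that random projections approximately preserve the value of bounded linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible linear program whose $n$ variables are non-negative and have bounded sum. A theorem of Liberti, Poirion and Vu says that replacing its equality constraints by $k$ random combinations of them lowers the optimal value by at most $\delta$, with probability exceeding $1-4n\,e^{-C(\epsilon^2-\epsilon^3)k}$. Here $\epsilon$ depends on $\delta$ and on the instance. We give a short, self-contained proof, with $C=1/108$ for the Gaussian, sign and Achlioptas projectors. The proof uses Maurey's sampling argument in place of a projected dual solution, and only needs lengths to be preserved up to fixed constant factors.

## 1 Introduction

Random projections offer a way of reducing the number of constraints of a Linear Program (LP). Let $A$ be an $m\times n$ matrix, $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $\theta>0$, and write $S=\{x\in\mathbb R^n \mid x\ge0\wedge\sum_j x_j\le\theta\}$. We compare a feasible LP

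$$\mathscr P\equiv\min\{c^\top x\mid Ax=b\ \wedge\ x\in S\}\tag{1}$$

with its projection by a random $k\times m$ matrix $T$,

$$T\mathscr P\equiv\min\{c^\top x\mid TAx=Tb\ \wedge\ x\in S\}.\tag{2}$$

The main theorem of Liberti, Poirion and Vu [7, Thm. 3.3] states that the two optimal values differ by at most $\delta$ with probability exceeding $1-4n\,e^{-C(\epsilon^2-\epsilon^3)k}$. The constant $C$ is universal, and $\epsilon$ is a function of $\delta$ for the given instance.

Only a sketch of the proof appears in [7]. We know of three complete proofs of this theorem or of variants of it.

- The proof of [13, Thm. 4.3] builds an auxiliary pointed cone, and shows that a separation argument for it survives projection.
- The proof of [8, Thm. 3.5] projects an optimal dual solution $y$, and shows that $Ty$ is feasible in a perturbed dual of the projected problem.
- Dey and Xu [3, Thm. 3.2] give the most direct proof we know, for Gaussian $T$. They use $Ty$ as a Lagrange multiplier. The error is bounded by a Gaussian decomposition, Bernstein's inequality and a chaining estimate for the supremum of a Gaussian process.

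The last two cover more general convex programs, which we do not attempt. Even when restricted to LPs, all three rest on a dual or separating vector, and on the fact that $T$ preserves inner products with that vector up to a small error.

Our proof needs neither ingredient. The residual $Ax-b$ of a point of $S$ is the mean of a random vector taking $n+1$ fixed values. If $T$ annihilates this mean, the average of $s$ independent copies has an image of size $O(1/\sqrt s)$. There are only finitely many such averages, and $T$ is unlikely to shrink any of them by more than half. So the residual itself is $O(1/\sqrt s)$. The accuracy thus comes from the sample size $s$, and a crude estimate on $T$ suffices. The tools are Markov's inequality, a union bound and the variance of a sample mean. Duality appears only afterwards, to express $\epsilon$ in the parameters of [13].

The sampling idea is Maurey's [12]. Oliveira [11, Lemma 5.1] and Lecué and Mendelson [5, Lemma 2.7] use it to transfer lower bounds from sparse vectors to all vectors, and our Eq. (8) is a variant of their computation. We apply it to a finite set of averages, so no uniform estimate over sparse vectors is required. Bounds of this type for convex hulls go back to Carl and Pajor [2]. They also follow from heavier tools, see [10] and [8, Prop. 4.2]. What we contribute is the resulting proof of the LP theorem, which we have not found in the literature.

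Sect. 2 contains the one estimate on $T$ that we need, and Sect. 3 the main theorem and its proof. Sect. 4 discusses the reach of the argument.

## 2 Random projectors

All norms are Euclidean. We call a random $k\times m$ matrix $T$ a *random projector with rate* $\kappa>0$ if, for each fixed $z\in\mathbb R^m$, the inequalities

$$\tfrac14\|z\|^2\le\|Tz\|^2\le2\|z\|^2\tag{3}$$

fail with probability at most $2e^{-\kappa k}$. This is a weak form of the single-vector estimate behind the Johnson-Lindenstrauss lemma [4], with the distortion fixed once and for all. We verify it for the usual projectors, borrowing a moment comparison from Achlioptas [1].

**2.1 Lemma**
*Let the entries of $\sqrt k\,T$ be independent copies of a symmetric random variable $\xi$ with $\mathsf E\xi^2=1$. Assume that $\mathsf E\xi^{2q}\le\mathsf Eg^{2q}$ for all integers $q\ge1$, where $g$ is standard normal. Then $T$ is a random projector with rate $1/12$.*

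*Proof.* We may take $\|z\|=1$. Then $k\|Tz\|^2$ is a sum of $k$ independent copies of $a^2$, where $a=\sum_i z_i\xi_i$ and $\mathsf Ea^2=1$.

In the expansion of $\mathsf Ea^{2q}$, terms containing an odd power of some $\xi_i$ vanish. The other terms can only grow if the $\xi_i$ are replaced by standard normals. Hence $\mathsf Ea^{2q}\le\mathsf Eg^{2q}$, and in particular $\mathsf Ea^4\le3$. Using the exponential series, and the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get

$$\mathsf Ee^{a^2/4}\le\mathsf Ee^{g^2/4}=\sqrt2,\qquad \mathsf Ee^{-a^2/3}\le1-\tfrac13+\tfrac3{18}\le e^{-1/6}.$$

Markov's inequality now gives

$$\mathsf{Prob}(\|Tz\|^2>2)\le e^{-k/2}\,2^{k/2}\le e^{-k/12},\qquad\mathsf{Prob}(\|Tz\|^2<\tfrac14)\le e^{k/12}e^{-k/6}=e^{-k/12}.\qquad\square$$

Since $\mathsf Eg^{2q}=1\cdot3\cdots(2q-1)$, the lemma covers normal entries and uniform signs. It also covers the Achlioptas projector, where $\xi$ equals $\sqrt3,\,0,\,-\sqrt3$ with probabilities $\frac16,\frac23,\frac16$, so that $\mathsf E\xi^{2q}=3^{q-1}$.

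## 3 Preserving the optimal value

We write $v(\cdot)$ for the optimal value of an LP and $\mathcal F(\cdot)$ for its feasible set. Let $A_j$ be the $j$-th column of $A$. The residuals $Ax-b$ at the vertices of $S$ are

$$r_0=-b,\qquad r_j=\theta A_j-b\quad(1\le j\le n),$$

and we let $R=\max_j\|r_j\|$. We assume $R>0$, since otherwise $A=0$, $b=0$ and the two LPs coincide.

Given $\delta>0$, we say that $\epsilon\in(0,1]$ is *admissible* if

$$\|Ax-b\|\ge\epsilon R\quad\text{for all }x\in S\text{ with }c^\top x\le v(\mathscr P)-\delta.\tag{4}$$

The points $x$ in Eq. (4) form a compact set, which contains no solution of $Ax=b$. So an admissible $\epsilon$ always exists, and can be chosen independently of $k$ and $T$. Prop. 3.2 gives an explicit one.

**3.1 Theorem**
*Let $\mathscr P$ be feasible, $\delta>0$, $\epsilon$ admissible, and $T$ a random projector with rate $\kappa$. Then*

$$v(\mathscr P)-\delta\le v(T\mathscr P)\le v(\mathscr P)\tag{5}$$

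*with probability at least $1-4n\,e^{-\kappa\epsilon^2k/9}$.*

As $\epsilon^2>\epsilon^2-\epsilon^3$, this implies the precise form of [7, Thm. 3.3] with $C=\kappa/9$. For the projectors of Lemma 2.1 we obtain $C=1/108$.

*Proof.* We have $\mathcal F(\mathscr P)\subseteq\mathcal F(T\mathscr P)$ for every $T$, which gives the right-hand inequality.

For the left-hand one, let $s=\lfloor8/\epsilon^2\rfloor+1$, so that $8/\epsilon^2<s\le9/\epsilon^2$. Let $Z$ be the set of all averages of $s$ vectors taken from $r_0,\dots,r_n$, with repetitions allowed. It has at most $(n+1)^s$ elements and contains every $r_j$. Call $T$ *good* if Eq. (3) holds for all $z\in Z$. By the union bound, the probability $p$ that $T$ is not good satisfies

$$p\le2(n+1)^se^{-\kappa k}.\tag{6}$$

Since $p\le1$, it follows that

$$p\le p^{1/s}\le2(n+1)e^{-\kappa k/s}\le4n\,e^{-\kappa\epsilon^2k/9}.\tag{7}$$

Now fix a good $T$ and any $x\in\mathcal F(T\mathscr P)$. Draw a vector $\rho$ by picking $r_j$ with probability $x_j/\theta$ for $1\le j\le n$, and $r_0$ with the remaining probability. Then $\mathsf E\rho=Ax-b$, and so $\mathsf E\,T\rho=0$. Let $z\in Z$ be the average of $s$ independent copies of $\rho$. Then

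$$\|Ax-b\|^2=\|\mathsf Ez\|^2\le\mathsf E\|z\|^2\le4\,\mathsf E\|Tz\|^2=\frac4s\,\mathsf E\|T\rho\|^2\le\frac{8R^2}{s}<\epsilon^2R^2.\tag{8}$$

The first inequality is convexity, and the next two are the two halves of Eq. (3). The middle equality holds because $Tz$ is an average of $s$ independent vectors with mean zero. By Eq. (4), we conclude that $c^\top x>v(\mathscr P)-\delta$. $\square$

We now relate $\epsilon$ to the quantities used in earlier work. The dual of $\mathscr P$ is

$$\max\{b^\top y-\theta\nu\mid A^\top y-\nu\mathbf 1\le c\ \wedge\ \nu\ge0\},$$

and its optimal value is $v(\mathscr P)$.

**3.2 Proposition**
*Let $\mathscr P$ be feasible and $(y,\nu)$ an optimal dual solution. Every $\epsilon\in(0,1]$ with $\epsilon R\|y\|\le\delta$ is admissible.*

*Proof.* For $x\in S$ we have $c^\top x\ge y^\top Ax-\theta\nu=v(\mathscr P)+y^\top(Ax-b)$. If also $c^\top x\le v(\mathscr P)-\delta$, then $\|y\|\,\|Ax-b\|\ge\delta$. Hence $y\ne0$ and $\|Ax-b\|\ge\delta/\|y\|\ge\epsilon R$. $\square$

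In [7, 13], $\theta\ge1$ is chosen so that the bound on $\sum_jx_j$ does not change the optimal value. We can then take $\nu=0$, and let $y$ be any optimal dual solution of the LP without that bound. In [13] it is further assumed that $b$ and the $A_j$ are unit vectors, and that $\delta\le|v(\mathscr P)|$. In this case $R\le2\theta$ and $\delta\le|b^\top y|\le\|y\|$, so

$$\epsilon=\frac{\delta}{2\theta\|y\|}$$

is admissible. This recovers the quantitative statement of [13, Thm. 4.3], where $\epsilon$ is of order $\delta/(\theta^2\|y\|)$. The linear dependence on $\theta$ agrees with [3, 8].

## 4 Range of applicability

### 4.1 By-products of the proof

Whether $T$ is good does not depend on $c$, and Eq. (8) shows that, for a good $T$, every feasible point of $T\mathscr P$ satisfies $Ax=b$ up to an error below $\epsilon R$. Moreover, once $k\ge18\ln(n+1)/(\kappa\epsilon^2)$, Eq. (6) bounds the failure probability by $2e^{-\kappa k/2}$. This exponent does not deteriorate as $\delta$ decreases.

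The proof of Thm. 3.1 also survives a duality gap. In Eq. (1), (2) and (4), replace $S$ by a closed subset containing a solution of $Ax=b$, such as its integer points if they include one. Replace $c^\top x$ by any continuous function. With the same $r_j$ and $R$, the theorem and its proof are unchanged. Prop. 3.2 does not carry over, however, and the admissible values of $\epsilon$ may be very small.

### 4.2 Other projectors

The LP $T\mathscr P$ depends on $T$ only through its kernel. For $k\le m$, the kernel of a Gaussian matrix is a uniformly random subspace of codimension $k$. So Thm. 3.1 also holds, with $\kappa=1/12$, for the orthogonal projection on a uniformly random $k$-dimensional subspace. This completes the list of four projectors considered in [13].

Suppose next that $\sqrt k\,T$ has independent, identically distributed sub-Gaussian entries with mean zero and variance one. Then $T$ is a random projector whose rate depends only on the sub-Gaussian constant [9], and Thm. 3.1 applies with that rate. This includes the very sparse projectors of [6], which are mentioned in [7], but their rate depends on the density.

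No proof can remove this dependence. Take $n=m$, $A=I$, $b=c=e_1$, $\theta=1$ and $\delta=\frac12$, so that $v(\mathscr P)=1$ and $\epsilon=1/\sqrt8$ is admissible. If the first column of $T$ is zero, then $v(T\mathscr P)=0$. With density $1/\sqrt m$ and $k=\lfloor\sqrt m\rfloor$, the probability of this event tends to $1/e$ as $m\to\infty$. On the other hand, $4n\,e^{-C(\epsilon^2-\epsilon^3)k}$ tends to zero for every fixed $C>0$.

## References

Statement numbers for [3, 5, 8, 11, 13] refer to the arXiv versions.

[1] Achlioptas, D.: Database-friendly random projections: Johnson-Lindenstrauss with binary coins. Journal of Computer and System Sciences 66, 671–687 (2003)

[2] Carl, B., Pajor, A.: Gelfand numbers of operators with values in a Hilbert space. Inventiones Mathematicae 94, 479–504 (1988)

[3] Dey, S.S., Xu, J.: Random projection with linear equalities and inequalities. arXiv:2610.09324 (2026)

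[4] Johnson, W., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26, 189–206 (1984)

[5] Lecué, G., Mendelson, S.: Sparse recovery under weak moment assumptions. Journal of the European Mathematical Society 19, 881–904 (2017). arXiv:1401.2188

[6] Li, P., Hastie, T., Church, K.: Very sparse random projections. In: Proceedings of KDD, pp. 287–296. ACM, New York (2006)

[7] Liberti, L., Poirion, P.L., Vu, K.: Fast approximate solution of large dense linear programs. Manuscript, CNRS LIX, École Polytechnique (2016)

[8] Liberti, L., Poirion, P.L., Vu, K.: Random projections for conic programs. Linear Algebra and its Applications 626, 204–220 (2021). arXiv:2101.04182

[9] Matoušek, J.: On variants of the Johnson-Lindenstrauss lemma. Random Structures and Algorithms 33(2), 142–156 (2008)

[10] Narayanan, S., Nelson, J.: Optimal terminal dimensionality reduction in Euclidean space. In: Proceedings of STOC. ACM, New York (2019). arXiv:1810.09250

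[11] Oliveira, R.I.: The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903 (2013)

[12] Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5. École Polytechnique, Palaiseau (1981)

[13] Vu, K., Poirion, P.L., Liberti, L.: Random projections for linear programming. Mathematics of Operations Research 43(4), 1051–1071 (2018). arXiv:1706.02768
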